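# The Residual of the Advantage Mean Function Is Summable over Step Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

The advantage function of one deterministic policy gives an estimate of the return of nearby policies. In Lipschitz MDPs, known bounds on the residual of this estimate are linear in the step size, which is also the error of a constant estimate. We show that the residual is much smaller on average, without assuming differentiability. Along a path of policies, consider the mean ratio of residual to step size at each dyadic scale. Linear bounds give $O(N)$ for the sum of the first $N$ ratios. Under the same hypotheses, we bound this sum, up to a logarithm, by the information that one visited state carries about the policy. If the initial state has a bounded density and the dynamics compress volume by a bounded factor, the sum over all scales is finite, even for deterministic dynamics. Examples show that the first bound is tight up to the logarithm, and that summability cannot be replaced by any faster decay.

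## 1 Introduction

Local policy search must predict the return of an untested policy from data gathered with the current one. A standard prediction adds the expected advantage of the new actions to the current return. Kallel et al. (2024) use it as the mean of a Gaussian process and call it the *advantage mean function*. Their main theorem bounds its residual by a constant times the distance between the two policies, for Lipschitz MDPs with $\gamma L_p(1+L_\pi)<1$.

A linear bound does not explain why this mean function helps, because the constant prediction also has a linear error. Quadratic bounds are available when the action-value function has Lipschitz derivatives (Saleh et al., 2022). A kink in the reward or the dynamics can destroy that property.

In this paper, we ask at how many step sizes the residual can be of linear order. A large residual at one scale requires both the state distribution and the slope of the value function to change near that scale. We charge both changes to the mutual information between the policy and the visited state, which is a single budget shared by all scales.

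Our main contributions are two bounds on the residual summed over scales. The first needs only the hypotheses of Kallel et al. (2024). The second adds a density assumption and is independent of the number of scales. We complement them with lower bounds. We also compute the best constant for a single pair of policies, which corrects the published one and shows that a worst-case bound cannot improve further.

## 2 Preliminaries

### 2.1 Reinforcement learning

An MDP has a bounded Borel state space $\mathcal S\subset\mathbb R^m$, an action space $\mathcal A\subseteq\mathbb R^d$, a transition kernel $p$, a reward $r$, an initial distribution $\iota$ and a discount factor $\gamma\in(0,1)$. All policies are deterministic. We write $P_\pi(s,\cdot)\triangleq p(\cdot|s,\pi(s))$, and $d^\pi\triangleq\sum_{t\ge0}\gamma^t\iota P_\pi^t$ for the visitation measure, whose mass is $1/(1-\gamma)$. The value, action-value and advantage functions are $V^\pi$, $Q^\pi$ and $A^\pi=Q^\pi-V^\pi$. With $\langle\lambda,f\rangle\triangleq\int f\,d\lambda$, the return is $J(\pi)=\langle\iota,V^\pi\rangle$.

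The performance difference lemma (Kakade & Langford, 2002) gives

$$
J(\pi')=\underbrace{J(\pi)+\langle d^{\pi},A^\pi(\cdot,\pi'(\cdot))\rangle}_{\text{advantage mean function}}+\underbrace{\langle d^{\pi'}-d^{\pi},A^\pi(\cdot,\pi'(\cdot))\rangle}_{\text{residual }R(\pi,\pi')}.
$$

### 2.2 Distances and information

We write $\|\pi'-\pi\|_\infty\triangleq\sup_s\|\pi'(s)-\pi(s)\|$ and denote the Wasserstein distances by $W_1\le W_2$. The squared Hellinger distance $H^2(\lambda,\lambda')\triangleq\int(\sqrt{d\lambda}-\sqrt{d\lambda'})^2$ is at most $\mathrm{KL}(\lambda\|\lambda')$. Logarithms are natural, and $\lesssim$ hides only universal numerical constants.

## 3 The Residual across Scales

### 3.1 On the Worst Case for One Pair of Policies

**Assumption 3.1.** For all $s,s'\in\mathcal S$ and $a,a'\in\mathcal A$:

- $|r(s,a)-r(s',a')|\le L_r(\|s-s'\|+\|a-a'\|)$, where $L_r>0$;
- $W_1(p(\cdot|s,a),p(\cdot|s',a'))\le L_p(\|s-s'\|+\|a-a'\|)$.

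**Assumption 3.2.** All policies are $L_\pi$-Lipschitz, and $L\triangleq L_p(1+L_\pi)$ satisfies $\gamma L<1$.

These are the hypotheses of Kallel et al. (2024), with their $W_2$ relaxed to $W_1$. We assume them throughout and set $L_Q\triangleq L_r/(1-\gamma L)$. The following elementary bound is our baseline.

**Proposition 3.3.** For any two policies,

$$
|R(\pi,\pi')|\le C^\star\|\pi'-\pi\|_\infty,\qquad C^\star\triangleq\frac{2\gamma L_r\min(1,L)}{(1-\gamma)(1-\gamma L)}.
$$

For every admissible $(\gamma,L_r,L_p,L_\pi)$, no smaller constant is valid, even for deterministic dynamics.

The constant printed by Kallel et al. (2024) is $2\gamma L_\pi L_r(1+L_\pi)/(1-\gamma L)^2$. It vanishes at $L_\pi=0$, so it cannot hold as stated. Their argument works once the leading $L_\pi$ is replaced by $L_p$ and the mass of $d^\pi$ is taken into account. It then gives $C^\star\max(1,L)/(1-\gamma L)$.

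### 3.2 An Information Bound

Fix a path of policies $(\pi_u)_{u\in[0,1]}$ with $\|\pi_u-\pi_v\|_\infty\le\Delta|u-v|$, where $\Delta>0$. An example is the segment between linear policies with parameters $\theta$ and $x$, for which $\Delta=\|x-\theta\|\sup_s\|s\|$. Write $R(u,v)\triangleq R(\pi_u,\pi_v)$ and $P_u\triangleq P_{\pi_u}$.

For $k\ge1$, define the *relative residual at scale $k$* by

$$
\rho_k\triangleq\text{the mean of }\ \frac{|R(u,v)|}{\Delta|u-v|}\ \text{ over }\{(u,v)\in[0,1]^2:\ 2^{-k}<|u-v|\le2^{1-k}\}.
$$

This set has area between $2^{-k-1}$ and $2^{1-k}$. Hence

$$
\frac\Delta4\sum_{k=1}^N\rho_k\ \le\ \mathcal E_N\triangleq\iint_{[0,1]^2,\ |u-v|>2^{-N}}\frac{|R(u,v)|}{|u-v|^2}\,du\,dv\ \le\ 2\Delta\sum_{k=1}^N\rho_k. \tag{1}
$$

A linear bound yields only $\sum_{k\le N}\rho_k\le C^\star N$.

Now draw $u$ uniformly from $[0,1]$, and then one state from $\mu_u\triangleq(1-\gamma)d^{\pi_u}$. Let $\mathcal I_N$ be the mutual information between this state and the first $N$ binary digits of $u$. We always have $\mathcal I_N\le N\log2$.

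**Theorem 3.4.** Under Assumptions 3.1 and 3.2, for every path and every $N\ge1$,

$$
\sum_{k=1}^N\rho_k\ \lesssim\ \frac{L_Q}{(1-\gamma)^2}\,(1+\mathcal I_N)\,\log\left(2+\frac{N}{(1-\gamma L)(1+\mathcal I_N)}\right).
$$

The right side is always $O(N)$. It is $o(N)$ as soon as $\mathcal I_N=o(N)$. A linear residual can therefore persist only if a single state reveals a positive fraction of the digits of the policy parameter.

If all $\mu_u$ have density at most $\kappa$ with respect to some common probability measure, then $\mathcal I_N\le\log\kappa$. In that case the relative residual, averaged over the scales down to $\varepsilon$, is $O(\log\log(1/\varepsilon)/\log(1/\varepsilon))$.

### 3.3 Summability from a Random Initial State

**Assumption 3.5.** The set $\mathcal S$ is a convex body with uniform probability measure $\nu$, and:

- Assumption 3.1 holds with $W_2$, as in Kallel et al. (2024);
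- $\iota\le\kappa\nu$, and $\nu P_\pi\le K\nu$ for every policy considered.

No transition noise is required. If the closed-loop dynamics are given by maps $T_\pi$ with $\|T_\pi(s)-T_\pi(s')\|\ge\delta\|s-s'\|$, one can take $K=\delta^{-m}$. We do not require $\gamma K<1$, so the visitation densities may be unbounded.

**Theorem 3.6.** Under Assumptions 3.1, 3.2 and 3.5, for every path,

$$
\sum_{k=1}^\infty\rho_k\ \le\ \frac4\Delta\int_0^1\!\!\int_0^1\frac{|R(u,v)|}{|u-v|^2}\,du\,dv\ \lesssim\ \frac{L_Q}{(1-\gamma)^2}\left(1+\log\kappa+\frac{\log K}{1-\gamma}\right)^2 .
$$

The residual divided by the *square* of the step thus has a finite mean, although $Q^\pi$ is only Lipschitz. At most $O(1/\eta)$ scales have $\rho_k\ge\eta$.

This separates the advantage mean function from the constant prediction $J(\pi_u)$. For the latter, the analogue of $\rho_k$ tends to $\Delta^{-1}\int_0^1|\frac{d}{du}J(\pi_u)|\,du$, which is positive unless $J$ is constant on the path.

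**Corollary 3.7.** Suppose the assumptions of Theorem 3.6 hold for the linear policies $\pi_x$, with $x$ in a convex body $\Theta\subset\mathbb R^q$. For almost every central point $\theta\in\Theta$,

$$
\int_\Theta\frac{|R(\pi_\theta,\pi_x)|}{\|x-\theta\|^{q+1}}\,dx<\infty,\qquad\text{and}\qquad R(\pi_\theta,\pi_x)=o(\|x-\theta\|)\ \text{ as }x\to\theta .
$$

## 4 Tightness Analysis

Two questions remain. **(I)** Is the information term in Theorem 3.4 necessary? **(II)** Do the hypotheses of Theorem 3.6 force a decay faster than summability? One family of examples answers both.

**Theorem 4.1.** Fix $\gamma\in(0,1)$. Let $\mathcal S$ be the unit disk in $\mathbb C$, let the dynamics be $s'=e^{ia}s$, and let $\pi_u\equiv u$. Thus $L=K=\Delta=1$.

**(a)** For every integer $\ell\ge1$, there are a reward with $L_r\le4$ and an initial distribution with $\kappa\le2^{\ell+5}$ such that $\mathcal I_N\le\ell+4$ for all $N$, and

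$$
\sum_{k=1}^{\ell}\rho_k\ge\frac{\gamma\ell}2-\frac{2\gamma}{1-\gamma}.
$$

**(b)** For every nonnegative sequence with $\sum_k\alpha_k\le1$, there are a reward with $L_r\le4$ and an initial distribution with $\kappa=2$ such that $\rho_k\ge\gamma\alpha_k/1280$ for all $k$.

**Necessity of the information term.** By (a), the dependence of Theorem 3.4 on $\mathcal I_N$ and $N$ is optimal up to its logarithmic factor. The constant in Theorem 3.6 must also grow at least like $\log\kappa$.

**Optimality of summability.** By (b), every summable sequence is a lower bound for the relative residuals of some such MDP, up to a constant factor. In particular, the integral in Theorem 3.6 can diverge after inserting any weight that tends to infinity as $|u-v|\to0$.

## 5 Related Work

For **Lipschitz MDPs**, Rachelson & Lagoudakis (2010) bound the Lipschitz constant of $Q^\pi$, and Pirotta et al. (2015) control how visitation measures move with the policy. The closest results to ours are the residual bound of Kallel et al. (2024) and the performance improvement bound of Metelli (2024, Theorem 6.3). Both are linear in the distance between policies. Maran et al. (2023) and Harder & Peitz (2024) give Hölder estimates when $\gamma L\ge1$, a regime we do not treat.

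**Second-order bounds** for stochastic policies (Kakade & Langford, 2002; Schulman et al., 2015) rely on closeness in total variation, which nearby deterministic policies lack. Saleh et al. (2022) obtain a quadratic bound for deterministic policies from Lipschitz conditions on the derivatives of $Q^\pi$. Na & Lee (2026) handle nonsmooth critics by smoothing the Bellman equation, which changes the objective. Our bounds concern the original residual and assume no such smoothness.

Our proofs draw on **multiscale analysis**. Square-function estimates showing that a Lipschitz function is nearly affine at most scales go back to Dorronsoro (1985). Charging scales to entropy increments appears in Hochman & Shmerkin (2012) and Tao (2016). We also use an inequality of Loeper (2006), the gradient estimate of Kuwada (2010), and an intermediate-derivative inequality of the type in Lions & Magenes (1972). To our knowledge, these tools have not been combined to bound the residual.

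## 6 Conclusion and Discussion

The residual of the advantage mean function can be linear in the step size, but the number of scales at which this happens is controlled by what the state reveals about the policy. With a bounded initial density and bounded compression, the relative residuals are summable, and no faster decay holds in general.

The multiscale bounds average over the central policy and use the exact advantage function. Their horizon factor is larger than that of Proposition 3.3, and we do not claim it is optimal. We also leave open whether the logarithm in Theorem 3.4 is necessary, and whether $\log^2\kappa$ can be reduced to $\log\kappa$ in Theorem 3.6.

## A Proofs

### A.1 The bound for one pair of policies

**Lemma A.1.** Let $\varepsilon=\|\pi'-\pi\|_\infty$, $g=A^\pi(\cdot,\pi'(\cdot))$ and $L_V=(1+L_\pi)L_Q$. Then:

1. $\operatorname{Lip}(V^\pi)\le L_V$, $\ \|g\|_\infty\le L_Q\varepsilon$ and $\operatorname{Lip}(g)\le2L_V$.
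2. $g=(\mathrm{Id}-\gamma P_{\pi'})(V^{\pi'}-V^\pi)$ and $\|V^{\pi'}-V^\pi\|_\infty\le L_Q\varepsilon/(1-\gamma)$.
3. $W_1(\iota P_\pi^t,\iota P_{\pi'}^t)\le L_p\varepsilon\sum_{i=0}^{t-1}L^i$. Under Assumption 3.5 the same holds for $W_2$.

*Proof.* The function $Q^\pi$ is $L_Q$-Lipschitz for the metric $\|s-s'\|+\|a-a'\|$ (Rachelson & Lagoudakis, 2010), which gives item 1. The identity in item 2 follows from the Bellman equation of $\pi'$, and the bound follows by inverting $\mathrm{Id}-\gamma P_{\pi'}$. For item 3, the Wasserstein distance between $P_\pi(s,\cdot)$ and $P_{\pi'}(s',\cdot)$ is at most $L\|s-s'\|+L_p\varepsilon$. Compose couplings and induct on $t$, using Minkowski's inequality for $W_2$. ∎

*Proof of Proposition 3.3.*

**Step 1: Upper bound.** The measures $d^{\pi'}-\iota$ and $d^\pi-\iota$ have mass $\gamma/(1-\gamma)$, so $|R|\le2\gamma L_Q\varepsilon/(1-\gamma)$.

Next, $d^{\pi'}(\mathrm{Id}-\gamma P_{\pi'})=\iota=d^\pi(\mathrm{Id}-\gamma P_\pi)$. With item 2 of Lemma A.1, this gives

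$$
R(\pi,\pi')=\gamma\,\langle d^\pi,(P_{\pi'}-P_\pi)(V^{\pi'}-V^\pi)\rangle. \tag{2}
$$

Hence $|R|\le\frac\gamma{1-\gamma}\,L_p\varepsilon\cdot2L_V=2\gamma LL_Q\varepsilon/(1-\gamma)$. The smaller of the two bounds is $C^\star\varepsilon$.

**Step 2: Lower bound.** Take $\mathcal S=[-1,1]$ and $\mathcal A=\mathbb R$, with next state $L_p(s+a)$ clipped to $\mathcal S$. Let $\pi(s)=L_\pi s$ and $\pi'=\pi+\varepsilon$. Denote by $r_t$, $r_t'$ and $r_t^{(k)}$ the rewards at time $t$ when $\pi'$ is used never, always, and only at time $k$. Then

$$
R=\sum_{t\ge0}\gamma^tc_t,\qquad c_t\triangleq(r'_t-r_t)-\sum_{k=0}^t(r_t^{(k)}-r_t).
$$

With $\Sigma_t=\sum_{i=0}^tL^i$, we have $|c_t|\le2L_r\varepsilon\Sigma_t$. For fixed $t$ and small $\varepsilon$, no clipping occurs up to time $t$ in the cases below, and using $\pi'$ at time $k$ adds $L^{t-k}\varepsilon$ to $s_t+a_t$.

- If $L\le1$, take $s_0=0$ and $r=L_r|s+a-\varepsilon|$. Then $r_t'-r_t=L_r\varepsilon(\Sigma_t-2)$.
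- If $L>1$, take $s_0=-\varepsilon/(1+L_\pi)$ and $r=L_r|s+a|$. Then $r_t'-r_t=L_r\varepsilon(\Sigma_t-2L^t)$.

In both cases $r_t^{(k)}-r_t=-L_r\varepsilon L^{t-k}$. Thus $c_t=2L_r\varepsilon\min(1,L)\Sigma_{t-1}$, where $\Sigma_{-1}=0$. Dominated convergence gives $R/\varepsilon\to C^\star$ as $\varepsilon\to0$. ∎

### A.2 Splitting the residual

Extend the path to $u\in\mathbb R$ by $\pi_{-u}=\pi_u=\pi_{u+2}$. It remains $\Delta$-Lipschitz. From now on $U$ is uniform on $[-1,1]$, so expectations of 2-periodic functions of $U$ are invariant under shifts.

A *curve* is a measurable 2-periodic family $\lambda=(\lambda_u)$ of probability measures on $\mathcal S$. Its mean, information and local averages are

$$
\bar\lambda\triangleq\mathbb E\lambda_U,\qquad I(\lambda)\triangleq\mathbb E\,\mathrm{KL}(\lambda_U\|\bar\lambda),\qquad\lambda_v^\tau\triangleq\int_0^1\lambda_{v+z\tau}\,dz .
$$

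Fix an integer $n\ge2$, to be chosen later. For $h\ne0$, define the following functions on $\mathcal S$:

$$
f_v\triangleq\frac{V^{\pi_v}}{L_Q\Delta},\qquad D_hf_v\triangleq\frac{f_{v+h}-f_v}h,\qquad\psi_{v,h}\triangleq D_hf_v-D_{nh}f_v,
$$

$$
g_{v,h}\triangleq(\mathrm{Id}-\gamma P_v)D_hf_v,\qquad\phi_{v,h}\triangleq g_{v,h}-g_{v,nh}=(\mathrm{Id}-\gamma P_v)\psi_{v,h}.
$$

By Lemma A.1, $v\mapsto f_v(s)$ is $(1-\gamma)^{-1}$-Lipschitz, and $g_{v,h}=-A^{\pi_{v+h}}(\cdot,\pi_v(\cdot))/(L_Q\Delta h)$. Therefore

$$
\|g_{v,h}\|_\infty\le1,\qquad\|\phi_{v,h}\|_\infty\le2,\qquad\operatorname{Lip}(g_{v,h})\le\frac{2(1+L_\pi)}{\Delta|h|}. \tag{3}
$$

Let $\Omega=\{h:2^{-N}\le|h|\le1\}$ and

$$
\mathcal T(\lambda)\triangleq\int_\Omega\mathbb E\,|\langle\lambda_U-\lambda_{U+h},g_{U,h}\rangle|\,\frac{dh}{|h|}.
$$

Write $\mu^{(t)}_u\triangleq\iota P_u^t$. Substituting $u=v+h$ in (1) gives

$$
\sum_{k=1}^N\rho_k\le\frac{8L_Q}{1-\gamma}\,\mathcal T(\mu)\le8L_Q\sum_{t\ge0}\gamma^t\,\mathcal T(\mu^{(t)}). \tag{4}
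$$

**Lemma A.2.** For any curves $\lambda$ and $\sigma$,

$$
|\langle\lambda_v-\lambda_{v+h},g_{v,h}\rangle|\le\frac{3H^2(\sigma_v^{h/n},\sigma_{v+h}^{h/n})}{1-\gamma}+2(1-\gamma)\langle\lambda_v+\gamma\lambda_vP_v,\psi_{v,h}^2\rangle+\mathrm{Err}(v,h),
$$

where, with $\phi=\phi_{v,h}$,

$$
\begin{aligned}
\mathrm{Err}(v,h)\triangleq{}&|\langle\lambda_v-\lambda_{v+h},g_{v,nh}\rangle|+|\langle\lambda_v-\sigma_v^{h/n},\phi\rangle|\\
&+|\langle\lambda_{v+h}-\sigma_{v+h}^{h/n},\phi\rangle|+|\langle\lambda_v-\sigma_v^{h/n},\phi^2\rangle|.
\end{aligned}
$$

*Proof.* Put $p_0=\sigma_v^{h/n}$ and $p_1=\sigma_{v+h}^{h/n}$. The left side is at most $|\langle p_0-p_1,\phi\rangle|$ plus the first three terms of $\mathrm{Err}$. Densities with respect to a common measure satisfy

$$
|p_0-p_1|\le2\sqrt{p_0}\,|\sqrt{p_0}-\sqrt{p_1}|+(\sqrt{p_0}-\sqrt{p_1})^2 .
$$

With $H=H(p_0,p_1)$, Cauchy–Schwarz and $|\phi|\le2$ give

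$$
|\langle p_0-p_1,\phi\rangle|\le2H\langle p_0,\phi^2\rangle^{1/2}+2H^2\le\frac{3H^2}{1-\gamma}+(1-\gamma)\langle p_0,\phi^2\rangle .
$$

Replacing $p_0$ by $\lambda_v$ in the last term costs at most the fourth term of $\mathrm{Err}$. Finally, Jensen's inequality gives $\phi^2\le2\psi_{v,h}^2+2\gamma P_v\psi_{v,h}^2$. ∎

### A.3 Two sums controlled by information

**Lemma A.3.** Every curve $\sigma$ satisfies

$$
\int_{\mathbb R}\mathbb E\,H^2(\sigma_U^{h/n},\sigma_{U+h}^{h/n})\,\frac{dh}{|h|}\le8\,I(\sigma)\log(2n).
$$

*Proof.* Assume $I(\sigma)<\infty$, and let $\Phi(\tau)=\mathbb E\,\mathrm{KL}(\sigma_U^\tau\|\bar\sigma)$. By convexity, $0\le\Phi\le I(\sigma)$.

For $0\le i<2n$, put $p_i=\sigma^{h/n}_{U+ih/n}$. The average of these measures is $\bar p=\sigma_U^{2h}$, and

$$
\frac1{2n}\sum_{i<2n}\mathrm{KL}(p_i\|\bar p)=\frac1{2n}\sum_{i<2n}\mathrm{KL}(p_i\|\bar\sigma)-\mathrm{KL}(\bar p\|\bar\sigma).
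$$

Shift invariance, the triangle inequality for $H$, and $H^2\le\mathrm{KL}$ yield

$$
\mathbb EH^2(p_0,p_n)=\frac1n\sum_{i<n}\mathbb EH^2(p_i,p_{i+n})\le\frac2n\sum_{i<2n}\mathbb EH^2(p_i,\bar p)\le4\big(\Phi(h/n)-\Phi(2h)\big).
$$

For $0<h_0<h_1$, the integral telescopes:

$$
\int_{h_0}^{h_1}\big(\Phi(h/n)-\Phi(2h)\big)\frac{dh}h=\int_{h_0/n}^{2h_0}\Phi(h)\frac{dh}h-\int_{h_1/n}^{2h_1}\Phi(h)\frac{dh}h\le I(\sigma)\log(2n).
$$

Let $h_0\to0$ and $h_1\to\infty$. Negative $h$ is treated in the same way. ∎

**Lemma A.4.** Let $G_v\triangleq(1-\gamma)^2\int_\Omega\psi_{v,h}^2\,dh/|h|$. For every $s$, the map $v\mapsto G_v(s)$ is $32\cdot2^N$-Lipschitz. For every curve $\sigma$,

$$
\mathbb E\langle\sigma_U,G_U\rangle\lesssim(1+I(\sigma))\log n .
$$

*Proof.* Fix $s$. Absorb the factor $1-\gamma$ into $f$ and $\psi$, so that $v\mapsto f_v(s)$ is 1-Lipschitz.

**Step 1: Bounded mean oscillation.** Take an interval $T$ of length $b$, and split the integral defining $G$ into three ranges.

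*Range $|h|\ge b$.* We have $|\psi_{v,h}|\le2$, and $\psi_{v,h}$ is $4/|h|$-Lipschitz in $v$. So $\psi_{v,h}^2$ is $16/|h|$-Lipschitz, and this part of $G$ is $32/b$-Lipschitz. Its oscillation on $T$ is at most $32$. Taking $b=2^{-N}$ proves the first claim.

*Range $b/n<|h|<b$.* This part lies between $0$ and $8\log n$.

*Range $|h|\le b/n$.* Let $w$ equal $\partial_vf_v(s)$ on the concentric interval $3T$ and vanish elsewhere. For $v\in T$,

$$
\psi_{v,h}=\int_0^1\big(w(v+zh)-w(v+znh)\big)\,dz .
$$

The right side is a Fourier multiplier applied to $w$. At frequency $\omega$, its symbol has modulus at most $\min(n|h\omega|,\,2,\,4/|h\omega|)$. The square of this bound has integral $\lesssim\log n$ against $dh/|h|$. Since $\|w\|_2^2\le3b$, Plancherel's theorem shows that this part has mean $\lesssim\log n$ on $T$.

Thus the mean oscillation of $v\mapsto G_v(s)$ is $\lesssim\log n$ on every interval. For $T=[-1,1]$ the first range is empty, so also $\mathbb EG_U(s)\lesssim\log n$.

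**Step 2: Change of measure.** The inequality of John & Nirenberg (1961) states that if a function $F$ has mean oscillation at most 1 on every interval, then the mean of $\exp(c_1|F-F_T|)$ on any interval $T$ is at most $c_2$. Here $F_T$ is the mean of $F$ on $T$, and $c_1,c_2>0$ are universal. By Step 1, there is a universal $c$ with

$$
\mathbb E\exp\left(\frac{G_U(s)}{c\log n}\right)\le e\qquad\text{for every }s .
$$

Compare the joint law of $U$ and $S\sim\sigma_U$ with the product of its marginals. Their KL divergence is $I(\sigma)$. The Donsker–Varadhan inequality $\mathbb E_PZ\le\mathrm{KL}(P\|P')+\log\mathbb E_{P'}e^Z$ then gives $\mathbb E\langle\sigma_U,G_U\rangle\le c\,(I(\sigma)+1)\log n$. ∎

### A.4 Proof of Theorem 3.4

Apply Lemma A.2 with $\lambda=\mu$. Let $\sigma_v$ be the average of $\mu$ over the dyadic interval of length $2^{-N}$ containing $v$. Since $\mu$ is even, $I(\sigma)=\mathcal I_N$.

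**Step 1: The two main terms.** By Lemma A.3, the Hellinger term contributes $\lesssim\mathcal I_N\log n/(1-\gamma)$ to $\mathcal T(\mu)$.

Since $\gamma\mu_vP_v\le\mu_v$, the second term contributes at most $\frac4{1-\gamma}\mathbb E\langle\mu_U,G_U\rangle$. By Lemma A.4, $G_v(s)$ varies by at most $32$ on each dyadic interval of length $2^{-N}$. Hence

$$
\mathbb E\langle\mu_U,G_U\rangle\le\mathbb E\langle\sigma_U,G_U\rangle+32\lesssim(1+\mathcal I_N)\log n .
$$

**Step 2: The error term.** Summing item 3 of Lemma A.1 over time gives

$$
W_1(\mu_u,\mu_v)\le\beta|u-v|,\qquad\beta\triangleq\frac{\gamma L_p\Delta}{1-\gamma L}.
$$

For $|h|\ge n2^{-N}$ and every $v$, it follows that

$$
W_1(\mu_v,\sigma_v^{h/n})\le\beta\left(\frac{|h|}n+2^{-N}\right)\le\frac{2\beta|h|}n .
$$

By (3), both $\phi_{v,h}$ and $\phi_{v,h}^2$ have Lipschitz constant $\lesssim(1+L_\pi)/(\Delta|h|)$. The bound for $g_{v,nh}$ is smaller by a factor $n$. Kantorovich–Rubinstein duality therefore gives

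$$
\mathrm{Err}(v,h)\lesssim\frac{\beta(1+L_\pi)}{\Delta n}\le\frac1{(1-\gamma L)n}.
$$

For $2^{-N}\le|h|<n2^{-N}$, we use $\|g_{v,h}\|_\infty\le1$ in place of Lemma A.2. This range contributes at most $4\log n$ to $\mathcal T(\mu)$.

**Step 3: Choice of $n$.** We have shown that

$$
\mathcal T(\mu)\lesssim\frac{(1+\mathcal I_N)\log n}{1-\gamma}+\frac N{(1-\gamma L)n}.
$$

Take $n=\big\lceil2+\frac{N}{(1-\gamma L)(1+\mathcal I_N)}\big\rceil$ and apply (4). ∎

### A.5 Estimates with half a derivative

We now work under Assumption 3.5. Let $e_0=1,e_1,\dots$ be an orthonormal basis of $L^2(\nu)$ consisting of Neumann eigenfunctions of $\mathcal S$, with eigenvalues $0=\xi_0^2<\xi_1^2\le\cdots$. Define

$$
[F]_\alpha^2\triangleq\sum_{j\ge1}\xi_j^{2\alpha}\langle\nu,Fe_j\rangle^2 .
$$

Then $[F]_0$ is the standard deviation of $F$ under $\nu$, and $[F]_1=\|\nabla F\|_{L^2(\nu)}$. We identify measures with their $\nu$-densities. If $\zeta$ has total mass zero, then $|\langle\zeta,F\rangle|\le[\zeta]_{-1/2}[F]_{1/2}$.

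We use Loeper's inequality on a convex domain (Loeper, 2006; Santambrogio, 2015, Chapter 5). For probability measures $\lambda,\lambda'\le\kappa'\nu$, it states that

$$
[\lambda-\lambda']_{-1}\le\sqrt{\kappa'}\,W_2(\lambda,\lambda'). \tag{5}
$$

For a family $Z_{v,h}$ of functions or measures, set

$$
\|Z_{v,h}\|_\alpha^2\triangleq\int_{\mathbb R}\mathbb E\,[Z_{U,h}]_\alpha^2\,\frac{dh}{h^2}.
$$

Replacing $h$ by $zh$ in the family, with $z>0$, multiplies this seminorm by $\sqrt z$.

**Lemma A.5.**

1. $[(\mathrm{Id}-\gamma P_v)F]_{1/2}\le2\sqrt K\,[F]_{1/2}$.
2. $[F^2]_{1/2}\le2\|F\|_\infty[F]_{1/2}$.
3. Let $F_u$ be 2-periodic, with $[F_u]_{\alpha+1/2}\le b_1$ and $[F_u-F_v]_{\alpha-1/2}\le b_2|u-v|$. Then $\|F_{v+h}-F_v\|_\alpha^2\lesssim b_1b_2$.

*Proof.* **Part 1.** Subtract the mean of $F$. Jensen's inequality and $\nu P_v\le K\nu$ then give $[P_vF]_0\le\sqrt K[F]_0$.

For $F$ smooth on a neighbourhood of $\mathcal S$, take a $W_2$-optimal coupling of $P_v(s,\cdot)$ and $P_v(s',\cdot)$. Taylor's formula and Cauchy–Schwarz give

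$$
|P_vF(s')-P_vF(s)|\le L\|s-s'\|\,\big(P_v\|\nabla F\|^2(s)\big)^{1/2}+O(\|s-s'\|^2).
$$

So the Lipschitz function $P_vF$ satisfies $\|\nabla P_vF\|^2\le L^2P_v\|\nabla F\|^2$ almost everywhere. Hence $[P_vF]_1\le L\sqrt K[F]_1$, and this extends by density to all $F$ with $[F]_1<\infty$.

The operator $P_v$ preserves constants, so it acts on functions modulo constants. Interpolation between the two weighted $\ell^2$ bounds gives $[P_vF]_{1/2}\le\sqrt{KL}\,[F]_{1/2}$. The claim follows from $\gamma\sqrt L\le1$ and $K\ge1$.

**Part 2.** The Neumann heat kernel $k_\tau$ is a $\nu$-symmetric Markov kernel, and

$$
\sum_{j\ge1}(1-e^{-\tau\xi_j^2})\langle\nu,Fe_j\rangle^2=\frac12\iint\big(F(s)-F(s')\big)^2k_\tau(s,ds')\,\nu(ds).
$$

Integrating the left side against $\tau^{-3/2}d\tau$ over $(0,\infty)$ gives a fixed positive multiple of $[F]_{1/2}^2$. Now use $|F(s)^2-F(s')^2|\le2\|F\|_\infty|F(s)-F(s')|$ on the right side.

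**Part 3.** Let $c_{\omega j}$, $j\ge1$, be the coefficients of $F_u(s)$ in the basis $e^{i\omega u}e_j(s)$, where $\omega$ ranges over the frequencies of period 2. Parseval's identity gives $\sum\xi_j^{2\alpha+1}|c_{\omega j}|^2\le b_1^2$. Applied to difference quotients, with Fatou's lemma, it also gives $\sum\omega^2\xi_j^{2\alpha-1}|c_{\omega j}|^2\le b_2^2$. Since $\int_{\mathbb R}|e^{i\omega h}-1|^2h^{-2}dh$ is a fixed multiple of $|\omega|$, Cauchy–Schwarz yields

$$
\|F_{v+h}-F_v\|_\alpha^2\lesssim\sum|\omega|\,\xi_j^{2\alpha}|c_{\omega j}|^2\le b_1b_2 .\qquad∎
$$

### A.6 Proofs of Theorem 3.6 and Corollary 3.7

*Proof of Theorem 3.6.* Fix $t$ and put $\kappa_t=\kappa K^t$. Apply Lemma A.2 with $\lambda=\sigma=\mu^{(t)}$. We have $\lambda_u\le\kappa_t\nu$ and $\lambda_uP_u\le\kappa_{t+1}\nu$.

**Step 1: The two main terms.** The information of a curve is at most its mean KL divergence from $\nu$. So both $(\lambda_u)$ and $(\lambda_uP_u)$ have information at most $\log\kappa_{t+1}$. By Lemmas A.3 and A.4, the main terms contribute

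$$
\lesssim\frac{(1+\log\kappa_{t+1})\log n}{1-\gamma}
$$

to $\mathcal T(\lambda)$.

**Step 2: Regularity of the two curves.** Let $X=\|\lambda_{v+h}-\lambda_v\|_{-1/2}$ and $Y=\|f_{v+h}-f_v\|_{1/2}$. We have $[\lambda_u]_0\le\sqrt{\kappa_t}$ and $[f_u]_1\le(1+L_\pi)/\Delta$. Lemma A.1, inequality (5) and Part 3 of Lemma A.5 give

$$
X^2\lesssim\kappa_tL_p\Delta\sum_{i=0}^{t-1}L^i,\qquad Y^2\lesssim\frac{1+L_\pi}{\Delta(1-\gamma)}.
$$

Since $L<1/\gamma$, we have $\sum_{i=1}^tL^i\le\gamma^{-t}/(1-\gamma)$. Hence $XY\lesssim\sqrt{\kappa_t\gamma^{-t}}/(1-\gamma)$.

**Step 3: The error term.** By Minkowski's inequality and scaling,

$$
\|\lambda_v-\lambda_v^{h/n}\|_{-1/2}\le\int_0^1\sqrt{z/n}\;X\,dz\le\frac X{\sqrt n}.
$$

By shift invariance, the same bound holds for $\lambda_{v+h}-\lambda_{v+h}^{h/n}$. Parts 1 and 2 of Lemma A.5, together with scaling, give

$$
\|hg_{v,nh}\|_{1/2}\le\frac{2\sqrt K\,Y}{\sqrt n},\qquad\|h\phi_{v,h}\|_{1/2}\le4\sqrt K\,Y,\qquad\|h\phi_{v,h}^2\|_{1/2}\le16\sqrt K\,Y .
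$$

Each term of $\mathrm{Err}$ has the form $|\langle\zeta_{v,h},F_{v,h}\rangle|$ with $\zeta_{v,h}$ of mass zero. By Cauchy–Schwarz,

$$
\int_{\mathbb R}\mathbb E|\langle\zeta_{U,h},F_{U,h}\rangle|\,\frac{dh}{|h|}\le\|\zeta_{v,h}\|_{-1/2}\,\|hF_{v,h}\|_{1/2}.
$$

In each of the four terms, one factor carries $n^{-1/2}$. Therefore

$$
\int_{\mathbb R}\mathbb E\,\mathrm{Err}(U,h)\,\frac{dh}{|h|}\lesssim\sqrt{\frac Kn}\,XY\lesssim\frac1{1-\gamma}\sqrt{\frac{\kappa_{t+1}\gamma^{-t}}n}.
$$

**Step 4: Summing over time.** Choose $n=\lceil2\kappa_{t+1}\gamma^{-t}\rceil$. Uniformly in $N$,

$$
\mathcal T(\mu^{(t)})\lesssim\frac1{1-\gamma}\Big(1+\log\kappa+(t+1)\log K+t\log\tfrac1\gamma\Big)^2 .
$$

Insert this in (4), and use $\sum_t\gamma^t(t+1)^2\le2/(1-\gamma)^3$. Since $\sqrt\gamma\log(1/\gamma)\le1-\gamma$, we also have $\sum_t\gamma^tt^2\log^2(1/\gamma)\le2/(1-\gamma)$. This gives the stated bound for $\sum_{k\le N}\rho_k$. Let $N\to\infty$ and apply (1). ∎

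*Proof of Corollary 3.7.* Integrate the displayed integral over $\theta\in\Theta$, and write $x=\theta+he$ in polar coordinates. The weight becomes $h^{-2}\,dh\,de$. For fixed $e$, slice $\Theta$ into chords parallel to $e$. The double integral along a chord is unchanged when the chord is rescaled to $[0,1]$, so Theorem 3.6 bounds it uniformly. The total is finite, and Fubini's theorem gives the first claim.

The map $x\mapsto R(\pi_\theta,\pi_x)$ is Lipschitz, because both $J(\pi_x)$ and the advantage mean function are. Suppose that $\theta$ is interior and $|R(\pi_\theta,\pi_{x_j})|\ge\eta\|x_j-\theta\|>0$ along a sequence $x_j\to\theta$. Then the balls around $x_j$ whose radius is a small fixed multiple of $\|x_j-\theta\|$ each contribute a fixed positive amount to the integral. Infinitely many of these balls are disjoint, so the integral diverges. ∎

### A.7 Proof of Theorem 4.1

Given a 2-Lipschitz function $F$ on the disk, set $r(s,a)=F(e^{-ia}s)-\gamma F(s)$, so that $L_r\le4$. The Bellman equation of $\pi_u$ is solved by $V^{\pi_u}(s)=F(e^{-iu}s)$. With $h=v-u$, identity (2) becomes

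$$
R(u,v)=\gamma\langle d^{\pi_u},B_h\rangle,\qquad B_h(s)\triangleq2F(s)-F(e^{ih}s)-F(e^{-ih}s). \tag{6}
$$

**Part (a).** Write $s=x+iy$ and take $F(s)=-|y|$. Then

$$
B_h(s)=2\max(|y\cos h|,|x\sin h|)-2|y|\ge-h^2 .
$$

Let $\iota$ be uniform on $[\frac12,\frac34]\times[-2^{-\ell-2},2^{-\ell-2}]$, so that $\kappa\le2^{\ell+5}$. Rotations preserve $\nu$. Hence $\mu_u\le\kappa\nu$ and $\mathcal I_N\le\log\kappa\le\ell+4$.

For $2^{-\ell}\le|h|\le1$, we have $B_h\ge|\sin h|-2^{-\ell-1}\ge|h|/2-h^2$ on the support of $\iota$. Separating time $0$ from later times in (6) gives

$$
R(u,v)\ge\gamma\left(\frac{|h|}2-\frac{h^2}{1-\gamma}\right).
$$

So $\rho_k\ge\gamma/2-\gamma2^{1-k}/(1-\gamma)$ for $k\le\ell$. Summing over $k$ proves (a).

**Part (b).** Choose disjoint open intervals $T_k\subset[\frac12,1]$ of lengths $(\alpha_k+2^{-k})/4$, and put

$$
\chi_k(\varrho)=\min\big(\operatorname{dist}(\varrho,\mathbb R\setminus T_k),\,2^{-k-4}\big).
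$$

Then $\chi_k=2^{-k-4}$ on the middle half of $T_k$, so $\int\chi_k(\varrho)\varrho\,d\varrho\ge2^{-k}\alpha_k/256$.

In polar coordinates, define

$$
F(\varrho e^{i\varphi})=\sum_k\chi_k(\varrho)\cos(2^k\varphi).
$$

The terms are Lipschitz and are nonzero on disjoint sets. Their radial derivatives are at most $1$ and their tangential derivatives at most $1/8$ in absolute value. The series converges uniformly, so $F$ is 2-Lipschitz.

Let $\iota$ have $\nu$-density $1+\cos(2^k\varphi)$ where $\varrho\in T_k$, and density $1$ elsewhere. Then $\kappa=2$. On the $k$-th annulus, the density at time $t$ under $\pi_u$ is $1+\cos(2^k(\varphi-tu))$, and $B_h=2(1-\cos2^kh)F$. Thus (6) gives

$$
R(u,v)=2\gamma\sum_k(1-\cos2^kh)\left(\int\chi_k(\varrho)\varrho\,d\varrho\right)\operatorname{Re}\frac1{1-\gamma e^{i2^ku}} .
$$

The real part is at least $1/(1+\gamma)\ge1/2$, so every term is nonnegative. If $2^{-k}<|h|\le2^{1-k}$, then $1-\cos2^kh\ge0.4$ and $2^{-k}\ge|h|/2$. Keeping only the $k$-th term gives $R(u,v)\ge\gamma\alpha_k|h|/1280$. ∎
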